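# The Query Complexity of Adaptive Regret: When Two Queries Do Not Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit learner with one query per round cannot have small regret on every interval. Lu et al. (2024) showed that a second query removes this obstruction for multi-armed bandits and for convex losses. We determine how many queries are needed for general, nonconvex classes of losses.

In the standard multi-point model, where every query is paid for, $k$ queries are worth $k-1$ derivatives at the current minimizer. Up to a logarithmic factor, the optimal adaptive regret is a modulus that measures how well these derivatives certify global optimality. This yields an infinite hierarchy that static regret does not see. Among classes that are closed under averaging and contain the convex quadratics, two queries suffice if and only if all losses are convex. Online PCA needs exactly three queries and polynomials of degree $m$ need exactly $m+1$. Gaussian-kernel losses need $\Theta(\log T/\log\log T)$ and analytic losses need $\Theta(\log T)$.

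If the extra query is free, two queries always suffice. Both results rest on a one-round criterion that characterizes adaptive regret under any feedback that reveals the learner's own loss.

## 1 Introduction

Adaptive regret asks a learner to compete with the best fixed decision on every interval $I$ (Hazan and Seshadhri, 2009). With full information it can be made $\widetilde O(\sqrt{|I|})$. With bandit feedback, no bound $|I|^{\alpha}\operatorname{polylog}T$ with $\alpha<1$ is possible (Daniely et al., 2015). Lu et al. (2024) recovered the square-root rate with two queries per round, for finitely many arms and for convex losses.

Their motivating application, hyperparameter optimization, is continuous and nonconvex. Their second query is also free, whereas the multi-point model of Agarwal et al. (2010) charges for every point evaluated. For convex losses the charge is harmless, because the two points can be almost equal. Without convexity a better solution can appear far from the current one, and a learner with small long-run regret can rarely afford to look there.

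> *For a given class of losses, how many queries per round does adaptive regret require?*

We answer this question in both query models. The principle is that a learner can adapt exactly when it can keep verifying its own optimality while playing optimally.

### 1.1 Our Results

Our main result, Theorem 1, determines the optimal adaptive regret with $k$ paid queries up to a logarithmic factor. It covers every smooth loss class that is closed under averaging and satisfies a mild nondegeneracy condition. The rate depends on one quantity: how suboptimal a minimizer of one loss can be for another loss whose Taylor polynomial of degree $k-1$ there is nearly the same.

Theorem 2 gives the query complexities in Table 1. In particular, convexity is necessary for the two-query phenomenon, and every integer from two upward is the query complexity of a natural problem.

**Table 1.** Paid queries per round needed for strongly adaptive regret, in fixed dimension. If the second query is free, two suffice in every row.

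| Loss class | Number of queries |
|---|---|
| Convex | $2$ (upper bound: Lu et al., 2024) |
| Averages of convex quadratics and any one nonconvex loss | at least $3$ |
| Online PCA | $3$ |
| Polynomials of degree $m\ge2$ | $m+1$ |
| Gaussian-kernel ball | $\Theta(\log T/\log\log T)$ |
| Bounded analytic | $\Theta(\log T)$ |
| Ball of $C^s$ | $T^{\Omega(1)}$ |

The PCA, polynomial, Gaussian and analytic classes are linear in $\operatorname{polylog}T$ features, up to error $1/T$. One query therefore already gives them $\widetilde O(\sqrt T)$ static regret (Bubeck et al., 2012). The hierarchy is specific to adaptivity.

Theorem 3 is the underlying characterization for general feedback. Theorem 4 uses it to show that one free query reduces adversarial adaptive regret to stationary stochastic optimization.

### 1.2 Related Work

**Adaptive Regret Minimization.** Lu and Hazan (2022) reduced the number of base learners needed for adaptivity. The closest work is Lu et al. (2024), whose two-query algorithm for convex losses uses the surrogate of Zhao et al. (2021). Braverman et al. (2026) obtained the multi-armed result with polylogarithmic memory. Zhang (2026) obtained near-optimal switching regret with one query and no tuning, a guarantee on the whole horizon only. Our lower bounds follow Daniely et al. (2015) in planting a change on a poorly explored interval. The new step is to hide that change from $k$ simultaneous queries.

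**Multi-Point Feedback.** Static regret and optimization with several queries are well understood for convex losses (Agarwal et al., 2010; Duchi et al., 2015). Eldowa and Gaillard (2026) study static regret for nonconvex losses with two paid queries, and Kotłowski and Neu (2019) study PCA with one. We know of no earlier hierarchy in the number of queries needed for adaptive regret.

**General Decision Making.** Algorithm 2 is a form of exploration by optimization (Lattimore and Szepesvári, 2020; see also Xu and Zeevi, 2023), run over sleeping interval experts (Adamskiy et al., 2016). Its analysis builds on the decision-estimation coefficient (Foster et al., 2021, 2022). That coefficient allows a different action distribution for each time scale, while our criterion requires one distribution for all scales. A related qualitative condition governs greedy learning (Slivkins et al., 2025). Expressing a rate through a modulus is in the spirit of Donoho and Liu (1991).

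## 2 Settings and Preliminaries

Let $K$ be the unit ball of $\mathbb R^d$ and let $F$ be a class of losses on $K$. An oblivious adversary fixes $f_1,\dots,f_T\in F$, with $T\ge2$.

Given $k$, let $J_xf$ be the Taylor polynomial of $f$ at $x$ of degree $k-1$. Such polynomials form a space of dimension $N=\binom{d+k-1}{d}$, and $k\le N\le k^d$. We write $\|\cdot\|_\infty$ for the supremum norm on $K$, and
$$\|f\|_{(k)}=\sup_{x\in K}\sum_{j=0}^k\frac{2^j\|D^jf(x)\|}{j!}.$$
Here $\|D^jf(x)\|$ is the operator norm, which for symmetric forms is attained on the diagonal.

**Assumption 1.** $F$ is closed under convex combinations. Its members are $C^k$ near $K$ and satisfy $\|f\|_{(k)}\le B$, where $B\ge1$.

**Assumption 2.** There is $\mu>0$ such that for every $z\in K$, some $f_z\in F$ satisfies $f_z(y)\ge f_z(z)+\mu|y-z|^2$ on $K$.

The second assumption says that any point can be a nondegenerate optimum. Only lower bounds use it.

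### 2.1 The Query Model

With $k$ *paid* queries, the learner chooses $x_{t,1},\dots,x_{t,k}\in K$ in parallel, observes their values, and suffers their average. With a *free* query, it observes two points and pays only for the first.

Feedback is *exact* if the observed values are those of $f_t$. It is *noisy* if they are those of $f_t+\xi_t$. Here the $\xi_t$ are independent random functions with adversarially chosen laws, pointwise mean zero, and $\|\xi_t\|_{(k)}\le B$. All queries of a round share $\xi_t$, as they would share a minibatch. Exact feedback is the special case $\xi_t=0$.

The adaptive regret of a learner is
$$R(L)=\sup\ \mathbb E\sum_{t\in I}\Big(\frac1k\sum_{i=1}^kf_t(x_{t,i})-f_t(x)\Big),$$
where the supremum is over adversaries, intervals with $|I|\le L$, and $x\in K$. With a free query, the average is replaced by the loss of the played point.

A learner is *strongly adaptive* if, for some $\alpha<1$, it has $R(L)\le L^\alpha\operatorname{polylog}T$ for all $L\le T$. More queries never hurt, since repeating a uniformly chosen query preserves the expected loss.

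### 2.2 General Feedback

A *game* has a finite action set $A$, a finite signal set, and a convex set $M$ of models. Under model $p$, action $a$ has loss $\ell_p(a)$ and signal law $S_p(a)$, both affine in $p$. The adversary picks one model per round, and $R(L)$ is defined as above. Losses are *observed* if $\ell_p(a)$ is the mean of a known $[0,1]$-valued function of the action and its signal. Put
$$\Delta_p(a)=\ell_p(a)-\min_{a'}\ell_p(a'),\qquad h_a(p,q)=1-\int\sqrt{dS_p(a)\,dS_q(a)}.$$
For a distribution $\pi$ over actions, $\ell_p(\pi)$, $\Delta_p(\pi)$ and $h_\pi(p,q)$ denote averages over $a\sim\pi$.

### 2.3 Standard Tools

The squared Hellinger distance $h$ is subadditive over products, does not increase under maps, and satisfies $\mathrm{TV}\le\sqrt{2h}$. With observed losses this gives
$$|\ell_p(\pi)-\ell_q(\pi)|\le\sqrt{2h_\pi(p,q)}.\tag{1}$$

By the theorem of Kiefer and Wolfowitz (1960), there is a finitely supported distribution $\mathcal D$ on $K$ such that every polynomial $P$ of degree less than $k$ satisfies
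$$\|P\|_\infty^2\le N\,\mathbb E_{y\sim\mathcal D}P(y)^2.\tag{2}$$

## 3 Adaptive Regret with Paid Queries

Define the *certification modulus*
$$\Psi_k(L)=\sup\left\{\frac{g(x)-\min_Kg}{\|J_xf-J_xg\|_\infty^2+1/L}\ :\ f,g\in F,\ \ x\in\operatorname*{argmin}_Kf\right\}.$$
To read it, suppose the learner sits at $x$ when the loss changes from $f$ to $g$. The numerator is its regret per round. The reciprocal of the denominator is roughly the time needed to notice the change from noisy derivatives, capped at $L$.

> **Algorithm 1: Taylor Learner**
>
> Let $\tau=1/(NT)$, let $A$ be a $(\tau/k)$-net of $K$, and choose a small $\delta\le\tau/k$ as in Appendix C. In each round:
>
> 1. Receive $x\in A$ from Algorithm 2 and draw $y\sim\mathcal D$.
> 2. Query $x+s(y-x)$ at $s=0,\delta,\dots,(k-1)\delta$.
> 3. Interpolate the answers by a polynomial in $s$ of degree less than $k$. Let $Y$ be its value at $s=1$.
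> 4. Draw a bit with mean $\frac12+\frac{Y}{6B}$. Return $y$ and the bit to Algorithm 2 as the signal.

**Theorem 1 (Optimal adaptive regret with $k$ paid queries).** Let $F$ satisfy Assumption 1 and let feedback be noisy.

**(a)** Algorithm 1 has $R(L)\le C_B\,Nd\log(NT)\,(\Psi_k(L)+1)$ for all $L\le T$, where $C_B$ depends only on $B$.

**(b)** Under Assumption 2, every learner has $R(L)\ge c\,\Psi_k(L)-1$ for all $L\le T$ with $L^3R(T)\le T$. The constant $c>0$ depends only on $F,d,k,B$. The same holds with exact feedback if $F$ contains all sufficiently small polynomials of degree less than $k$.

Consequently, under both assumptions and for $0\le\alpha<1$, the bound $R(L)\le L^\alpha\operatorname{polylog}T$ is achievable if and only if $\Psi_k(L)\le L^\alpha\operatorname{polylog}L$.

Part (a) does not require the derivatives to determine the loss. For example, let
$$\chi(g,x)=\max_{y\in K}\big\{g(x)-J_xg(y)-2^{-k}B|y-x|^k\big\}.$$
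This is the decrease promised by one regularized Taylor step, which for $k=3$ is a cubic Newton step. It vanishes at minimizers and is $2$-Lipschitz in $J_xg$. So an error bound $g(x)-\min g\le C\chi(g,x)^\theta$ on $F$, with $0<\theta\le1$, gives $\Psi_k(L)=O(L^{1-\theta/2})$. Benign landscapes in this sense admit strongly adaptive learners.

**Theorem 2 (The query hierarchy).** Fix $d$ and let feedback be exact. A strongly adaptive learner needs the following numbers of paid queries per round.

**(a)** Let $F$ satisfy Assumption 1 with $k=2$ and contain all sufficiently small convex polynomials of degree at most two. One query never suffices. Two suffice if and only if every $f\in F$ is convex.

**(b)** For polynomials of degree at most $m$ bounded by $1$ on $K$, where $m\ge2$, the number is exactly $m+1$. For online PCA, meaning losses $-x^\top Hx$ with $0\preceq H\preceq \mathrm{Id}$ and $d\ge2$, it is exactly $3$.

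**(c)** For the unit ball of the reproducing kernel Hilbert space of $e^{-|x-y|^2/2}$, it is $\Theta(\log T/\log\log T)$.

**(d)** For real functions that extend holomorphically to $\{z\in\mathbb C^d:|z|<5\}$ with modulus at most $1$, it is $\Theta(\log T)$.

**(e)** For the unit ball of $C^s(K)$, with $s$ fixed, it is $T^{\Omega(1)}$.

The upper bounds in (a)–(d) hold with $R(L)\le\sqrt L\operatorname{polylog}T$.

The threshold in (b) is abrupt. With one query fewer, the proof shows that any learner with $\widetilde O(\sqrt T)$ regret on all intervals has linear regret on some interval of length $\widetilde\Omega(\sqrt T)$.

### 3.1 Proof Sketch

**Step 1:** Finite differences at $k$ nearby points return $J_xf_t(y)$ at essentially the cost of playing $x$. By (2), the resulting signal measures $\|J_xf-J_xg\|_\infty$.

**Step 2:** By the definition of $\Psi_k$, playing a minimizer of $f$ either has small regret under $g$ or reveals that $g\ne f$. A minimax argument turns this statement about two fixed losses into an algorithm for adversarial sequences (Theorem 3).

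**Step 3:** Conversely, small long-run regret forces the queries to cluster near the minimizer $x$. On $k$ clustered points, $g-f$ agrees exactly with a polynomial of degree less than $k$ that is close to $J_x(g-f)$. A random polynomial of that degree, added to the losses, therefore hides the higher derivatives.

## 4 Adaptive Regret under General Feedback

A positive nondecreasing function $\rho$ on $\{1,\dots,T\}$ is *certifiable* in a game if, for every $p\in M$, there is one distribution $\pi$ with
$$\Delta_q(\pi)\le\rho(L)\Big(h_\pi(p,q)+\frac1L\Big)\qquad\text{for all }q\in M\text{ and all }L\le T.\tag{3}$$

> **Algorithm 2: Sub-routine for a certifiable $\rho$**
>
> Create an expert $e=(I_e,a_e)$ for each interval and each action, with equal weights summing to one. In round $t$:
>
> 1. Call $e$ awake if $t\in I_e$. Let $w_e$ be the weights of the awake experts, normalized to sum to one.
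> 2. Find $\pi$ and multipliers $m_e(a,\sigma)\ge1/T$ with $\sum_ew_em_e(a,\sigma)=1$ such that, for all awake $e$ and all $q\in M$,
> $$\frac{\ell_q(\pi)-\ell_q(a_e)}{\rho(|I_e|)}+\mathop{\mathbb E}_{a\sim\pi,\ \sigma\sim S_q(a)}m_e(a,\sigma)^{-1/2}\le1+\frac2{|I_e|}.\tag{4}$$
> 3. Play $a_t\sim\pi$, observe $\sigma_t$, and multiply each awake weight by $m_e(a_t,\sigma_t)$.

**Theorem 3 (Adaptivity is certifiability).**

**(a)** If $\rho$ is certifiable, Algorithm 2 is well defined and has $R(L)\le\big(2+\frac12\log(|A|T^2)\big)\rho(L)$.

**(b)** If losses are observed and a learner has adaptive regret $R$, then $C(R(L)+\sqrt L)$ is certifiable for an absolute constant $C$.

With a free query, the learner can play optimally and verify elsewhere.

**Theorem 4 (One free query always suffices).** Consider a game with observed losses and a nondecreasing $\rho$. Suppose that for each $L\le T$, some procedure makes $L$ adaptive observations of an arbitrary fixed model $q$ and outputs $a$ with $\mathbb E\Delta_q(a)\le\rho(L)/L$. Then one free query per round gives
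$$R(L)=O\big((\rho(L)+\sqrt L)\log T\,\log(|A|T)\big).$$

To apply this under Assumption 1, restrict to a $1/T$-net, then rescale each value and round it randomly to a bit. Grid search has $\rho(L)=\widetilde O(L^{(d+1)/(d+2)})$. Hence every class in Table 1 has a strongly adaptive two-query learner in the free model.

## 5 Conclusions

Two queries suffice when the second is free or the losses are convex. Otherwise the query complexity is one more than the number of derivatives that certify a global minimum, and it can grow with the horizon. Three limitations remain.

**Running time:** Algorithm 1 uses a net of size exponential in $d$. Which nonconvex classes admit efficient strongly adaptive learners?

**Dimension dependence:** For fixed $k$, the overhead in Theorem 1(a) is polynomial in $d$. We have not matched it in the lower bound.

**Independent measurement errors:** Finite differences need the queries of a round to share their noise. We do not treat small independent errors in each query.

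## A Change of Measure

In this appendix the action and signal spaces may be continuous. Fix two models $p,q$ and write $h_a=h_a(p,q)$. The first lemma plays the role of the Hellinger chain rule in Foster et al. (2021).

**Lemma 5.** Let $\mathbb P$ be the law of the interaction when the model is always $p$, and let $\mathbb Q$ be the law when it switches to $q$ on an interval $I$. There is an event $E$ with
$$\mathbb P(E)\ge1-12\,\mathbb E_{\mathbb P}\sum_{t\in I}h_{a_t}$$
such that $\mathbb E_{\mathbb P}[Z1_E]\le4\,\mathbb E_{\mathbb Q}Z$ for every $Z\ge0$ determined by the learner's randomness and its observations through $I$.

*Proof.* Let $X_t^2$ be the product, over the rounds of $I$ up to $t$, of the likelihood ratios of the signals under $q$ and $p$. Use absolutely continuous parts, and start at $X=1$.

Under $\mathbb P$, given the past and $a_t$, the mean of $X_t$ is $X_{t-1}(1-h_{a_t})$ and the mean of $X_t^2$ is at most $X_{t-1}^2$. Hence $(X_t-1)^2$ has drift at most $2X_{t-1}h_{a_t}$.

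Stop when $|X_t-1|>1/2$, and let $E$ be the event of never stopping. Then $\frac14\mathbb P(E^c)\le3\,\mathbb E_{\mathbb P}\sum_{t\in I} h_{a_t}$. The final value $X$ satisfies $\mathbb E_{\mathbb Q}Z\ge\mathbb E_{\mathbb P}[X^2Z]$, and $X^2\ge1/4$ on $E$. ∎

**Lemma 6.** Fix a learner and put $\varepsilon=R(T)/T$. Let $\pi$ be the law of its action at a uniformly random round when the model is always $p$. Then $\Delta_p(\pi)\le\varepsilon$. Moreover, if $L\le T$ and $h_\pi\le1/(100L)$, there is a distribution $\nu$ with
$$\Delta_q(\nu)\le8R(L)/L,\qquad\Delta_p(\nu)\le8\varepsilon,\qquad h_\nu\le8h_\pi.$$

*Proof.* The first claim is the regret bound on the whole horizon.

Take $\lfloor T/L\rfloor\ge T/(2L)$ disjoint intervals of length $L$. A nonnegative quantity exceeds twice its average on fewer than half of them. So one of them, $I$, satisfies both
$$\mathbb E_{\mathbb P}\sum_{t\in I}h_{a_t}\le4Lh_\pi\quad\text{and}\quad\mathbb E_{\mathbb P}\sum_{t\in I}\Delta_p(a_t)\le4L\varepsilon.$$
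Lemma 5 gives $\mathbb P(E)\ge1/2$. Since $\mathbb E_{\mathbb Q}\sum_{t\in I}\Delta_q(a_t)\le R(L)$, it also gives $\mathbb E_{\mathbb P}[1_E\sum_{t\in I}\Delta_q(a_t)]\le4R(L)$. Let $\nu$ be the law under $\mathbb P(\cdot\mid E)$ of the action at a uniformly random round of $I$. ∎

Call a random vector *$b$-noise* if its coordinates are independent with density $\frac3{2b}(1-|s|/b)^2$ on $[-b,b]$. It has mean zero.

**Lemma 7.** The squared Hellinger distance between $b$-noise and its translate by a vector $v$ is at most $2|v|^2/b^2$.

*Proof.* The square root of the density is absolutely continuous, and its derivative has squared $L^2$ norm $3/b^2$. Thus coordinate $j$ contributes at most $\frac12\cdot3v_j^2/b^2$. Sum over coordinates. ∎

## B Proof of Theorem 3

**Step 1: (4) is feasible.** Substitute $u_e(a,\sigma)=\pi(a)m_e(a,\sigma)$. The constraints
$$u_e(a,\sigma)\ge\pi(a)/T,\qquad\sum_ew_eu_e(a,\sigma)=\pi(a)$$
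define a nonempty convex set of pairs $(\pi,u)$. It is compact because all $w_e$ are positive.

Let $G_{e,q}(\pi,u)$ be the left side of (4) minus the right side. It is affine in $q$. It is continuous and convex in $(\pi,u)$, because its nonlinear terms are nonnegative multiples of $\pi(a)^{3/2}u_e(a,\sigma)^{-1/2}$. This expression is the perspective of a convex function and is at most $\sqrt T\,\pi(a)$.

Suppose (4) is infeasible. By compactness, finitely many of the constraints $G_{e,q}\le0$ are already infeasible. By the minimax theorem, some convex combination of them is positive everywhere. Since $M$ is convex, we can write this combination as $\sum_e\lambda_eG_{e,q_e}$ with one model $q_e$ per awake expert, chosen arbitrarily when $\lambda_e=0$.

Put $p=\sum_ew_eq_e$, take $\pi$ from (3), and set
$$m_e(a,\sigma)=\Big(1-\frac1T\Big)\frac{S_{q_e}(a)(\sigma)}{S_p(a)(\sigma)}+\frac1T,$$
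with $m_e=1$ where the denominator vanishes. These multipliers satisfy the constraints. Since $(1-1/T)^{-1/2}\le1+1/T$,
$$\mathop{\mathbb E}_{a\sim\pi,\ \sigma\sim S_{q_e}(a)}m_e^{-1/2}\le1-h_\pi(p,q_e)+\frac1T.$$
Together with (3) at $L=|I_e|$, this gives $G_{e,q_e}\le0$ for every $e$, a contradiction.

**Step 2: Regret.** The update preserves the total weight, and there are at most $|A|T^2$ experts. Hence $\prod_{t\in I_e}m_e(a_t,\sigma_t)\le|A|T^2$ on every trajectory.

Apply (4) with the true model of round $t$ and use $1-m^{-1/2}\le\frac12\log m$. The conditional expected regret against $a_e$ in that round is at most
$$\rho(|I_e|)\Big(\frac2{|I_e|}+\frac12\,\mathbb E_t\log m_e(a_t,\sigma_t)\Big).$$
Summing over $I_e$ proves (a).

**Step 3: The converse.** Given $p$, take $\pi$ from Lemma 6. It depends on neither $q$ nor $L$. Fix these and put $h=h_\pi(p,q)$. If $h>1/100$, then $\Delta_q(\pi)\le1\le100h$.

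Otherwise let $L'=\min\{L,\lfloor1/(100h)\rfloor\}$, so that $1/L'\le200(h+1/L)$. Take $\nu$ from Lemma 6 at length $L'$. By (1),
$$\Delta_q(\pi)=\Delta_q(\nu)+\ell_q(\pi)-\ell_q(\nu)\le\frac{8R(L)}{L'}+\varepsilon+\sqrt{2h}+4\sqrt h.$$
Splitting the horizon gives $R(T)\le\lceil T/L\rceil R(L)$, so $\varepsilon\le2R(L)/L$. Also $2\sqrt h\le\sqrt L\,(h+1/L)$. This proves (b). ∎

## C Proof of Theorem 1

### C.1 The upper bound

For a function $\ell$, let $Y_\ell(x,y)$ be the number that Algorithm 1 computes from its values. It is linear in $\ell$. Put $\phi(s)=\ell(x+s(y-x))$. Newton's interpolation formula gives
$$Y_\ell(x,y)=\sum_{j<k}\frac{\phi^{(j)}(s_j)}{j!}\prod_{i<j}(1-i\delta)\qquad\text{for some }s_j\in[0,j\delta].$$
As $\delta\to0$ this tends to $J_x\ell(y)$, uniformly over $x,y\in K$ and $\|\ell\|_{(k)}\le2B$. Choose $\delta\le\tau/k$ so that the error is at most $B\tau$. Then $|Y|\le3B$, so the bit is well defined. Its mean given $x,y$ is $\frac12+Y_{f_t}(x,y)/(6B)$.

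Algorithm 2 therefore faces a game with actions $A$, models $F$, and losses $\ell_f(x)=f(x)$. Since $\mathrm{TV}^2\le2h$,
$$\mathbb E_{y\sim\mathcal D}\big(Y_f(x,y)-Y_g(x,y)\big)^2\le72B^2h_x(f,g).\tag{5}$$

We verify (3). Given $f$, let $x$ minimize $f$ on $K$, and let $\pi$ be the point mass at a nearest $x'\in A$. Fix $g$, and write $v=f-g$ and $h=h_{x'}(f,g)$.

The derivative of $z\mapsto J_zv(y)$ is $D^kv(z)[\,\cdot\,,(y-z)^{k-1}]/(k-1)!$, which has norm at most $kB$. Thus $\|J_xv-J_{x'}v\|_\infty\le B\tau$. By (2) and (5),
$$\|J_xv\|_\infty\le B\tau+\sqrt N\,(9B\sqrt h+2B\tau)\le9B\sqrt{Nh}+3B/T.$$
Members of $F$ are $B$-Lipschitz. So for every $L\le T$,
$$\Delta_g(x')\le\Psi_k(L)\Big(162B^2Nh+\frac{18B^2}{T^2}+\frac1L\Big)+\frac BT\le\big(162B^2N\Psi_k(L)+B\big)\Big(h+\frac1L\Big).$$

Run Algorithm 2 with $\rho=162B^2N\Psi_k+B$. The net can be chosen with $|A|\le(3k/\tau)^d$, so $\log(|A|T^2)=O(d\log(NT))$. Moving the comparator to the net and charging the actual queries add $O(B/T)$ per round. Theorem 3(a) now gives part (a). ∎

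### C.2 The lower bound

We need interpolation with a bound that does not depend on the positions of the points. The following is a weak form of a theorem of Kergin (1980).

**Lemma 8.** Let $y_1,\dots,y_k$ lie in a convex set $U\subseteq K$. Suppose all partial derivatives of $\psi$ of order less than $k$ are bounded by $\gamma$ on $U$. Then some polynomial $P$ of degree less than $k$ agrees with $\psi$ at every $y_i$ and has $\|P\|_\infty\le(3d)^{k-1}\gamma$.

*Proof.* For $k=1$ take a constant. Otherwise write
$$\psi(y)=\psi(y_1)+\sum_{j=1}^d(y-y_1)_j\,\psi_j(y),\qquad\psi_j(y)=\int_0^1\partial_j\psi\big(y_1+s(y-y_1)\big)\,ds.$$
Each $\psi_j$ satisfies the hypothesis with $k-1$ in place of $k$. Replace it by its interpolant at $y_2,\dots,y_k$. ∎

Below, $C$ denotes constants depending only on $d,k,B,\mu$ and the noise amplitude $b$.

**Step 1: Two models.** Fix $f,g\in F$ and a minimizer $x$ of $f$, and put $\eta=\|J_x(f-g)\|_\infty$. Let
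$$p=(1-L^{-1/2})f+L^{-1/2}f_x\in F.$$
Then $p(y)-p(x)\ge\mu L^{-1/2}|y-x|^2$ and $\|J_x(g-p)\|_\infty\le\eta+2BL^{-1/2}$.

Let $\xi$ be a polynomial of degree less than $k$ whose coefficients are $b$-noise, with $b$ small enough that $\|\xi\|_{(k)}\le B$. The two models show $p+\xi$ and $g+\xi$, with a fresh $\xi$ each round. An action is a tuple $a=(y_1,\dots,y_k)$, and its gap is the average gap of its points.

**Step 2: Information.** Let $r=\max_i|y_i-x|$, so that $r^2\le k\sqrt L\,\Delta_p(a)/\mu$. On $\{y\in K:|y-x|\le r\}$, the derivatives of order less than $k$ of $(g-p)-J_x(g-p)$ are at most $Cr$.

By Lemma 8, $g-p$ agrees on the queries with a polynomial of degree less than $k$ and norm at most $C(\eta+L^{-1/2}+r)$. The observation under $g$ is therefore the observation under $p$ with $\xi$ translated by this polynomial. Lemma 7 and equivalence of norms give
$$h_a(p,g)\le C\big(\eta^2+1/L+\sqrt L\,\Delta_p(a)\big).$$
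Take $\pi$ from Lemma 6. Since $\varepsilon\le L^{-3}$, we get $h_\pi\le C_1(\eta^2+1/L)$ for a constant $C_1\ge1$.

**Step 3: Regret.** Let $L'=\lfloor1/(100C_1(\eta^2+1/L))\rfloor\le L$. If $L'=0$, the ratio defining $\Psi_k(L)$ is at most $200BC_1$.

Otherwise take $\nu$ from Lemma 6 at length $L'$. Under $\nu$, the average distance of a query from $x$ is at most $(8\varepsilon\sqrt L/\mu)^{1/2}\le C/L$. Hence
$$g(x)-\min g\le\Delta_g(\nu)+\frac CL\le\frac{8R(L)}{L'}+\frac CL\le C\,(R(L)+1)\Big(\eta^2+\frac1L\Big).$$
Taking the supremum gives $\Psi_k(L)\le C(R(L)+1)$.

For exact feedback, apply this argument to $F/2$, whose modulus is at least $\Psi_k/2$. Choose $b$ so small that $2\xi\in F$. Every realized loss $f/2+\xi=(f+2\xi)/2$ then lies in $F$, so the learner's guarantee can be averaged over the noise.

For the final equivalence, sufficiency is part (a). For necessity, apply part (b) with $T=\lceil L^{4/(1-\alpha)}\rceil$ and $L$ large. ∎

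## D Proof of Theorem 2

### D.1 Upper bounds

Let $x$ minimize $f$, and put $\eta=\|J_x(f-g)\|_\infty$. Note that $2\eta/(\eta^2+1/L)\le\sqrt L$.

Suppose first that all losses are convex and $k=2$. Convexity of $g$ and first-order optimality for $f$ give
$$g(x)-g(y)\le J_xg(x)-J_xg(y)\le2\eta.$$
So $\Psi_2(L)\le\sqrt L$.

Suppose next that $2^k\|D^kf\|/k!\le\tau$ on $K$ for all $f\in F$. Taylor's theorem gives $\|f-J_xf\|_\infty\le\tau$. Therefore
$$g(x)-\min g\le2\|f-g\|_\infty\le2\eta+4\tau,$$
and $\Psi_k(L)\le\sqrt L+4$. This hypothesis holds in the remaining cases:

- **Polynomials and PCA.** It holds with $k=m+1$, where $m=2$ for PCA.
- **Gaussian kernel.** A $j$-th directional derivative of the kernel has squared norm $(2j-1)!!\le2^jj!$. Hence $2^j\|D^jf\|/j!\le8^{j/2}/\sqrt{j!}$, and $k=O(\log T/\log\log T)$ suffices.
- **Analytic losses.** Cauchy's estimate on discs of radius $4$ gives $2^j\|D^jf\|/j!\le2^{-j}$, and $k=O(\log T)$ suffices.

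In each case $B$ is independent of $T$ and $N\le k^d$. Theorem 1(a) gives $R(L)\le\sqrt L\operatorname{polylog}T$.

### D.2 Lower bounds

For a function $p$ on $K$, write $\Delta_p=p-\min p$.

**Lemma 9.** Let $b>0$ and let $p,q,u,v$ be functions on $K$. Put $r=\min\{1,|u/v|\}$, with $r=1$ where $v=0$. Suppose that:

1. $p-q=c\,u^k$ with $|c|\le4b$;
2. $p+\xi$ and $q+\xi$ lie in $F$ for every $\xi=\sum_{j<k}\xi_ju^jv^{k-j}$ with all $|\xi_j|\le b$;
3. $\Delta_p\ge br^2/2$ and $\Delta_p+\Delta_q\ge b/2$ on $K$.

Then every learner with $k$ paid queries and exact feedback satisfies
$$R(L)\ge\frac{bL}{32}\qquad\text{whenever }L\le\min\Big\{T,\ \frac{bT}{25600\,k^2R(T)}\Big\}.\tag{6}$$

*Proof.* Draw the coefficients of $\xi$ as fresh $b$-noise each round. The learner's guarantee holds for every realization, and hence on average.

For an action $a=(y_1,\dots,y_k)$, put $s=\sum_ir(y_i)$. Suppose $s<1$, and let $z_i=u(y_i)/v(y_i)$. The polynomial $z^k-\prod_i(z-z_i)$ has degree less than $k$ and equals $z^k$ at each $z_i$. Its coefficients have $\ell_1$ norm at most $e^s-1\le2s$.

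On the queries, replacing $p$ by $q$ thus amounts to translating the noise by a vector of length at most $8bs$. Lemma 7 gives $h_a\le128s^2$, which is also trivially true for $s\ge1$. By Cauchy–Schwarz and condition 3,
$$h_a\le256k^2\Delta_p(a)/b.\tag{7}$$

For $L$ as in (6), we get $h_\pi\le1/(100L)$ and $8\varepsilon\le b/4$. Lemma 6 then gives
$$b/2\le\Delta_p(\nu)+\Delta_q(\nu)\le b/4+8R(L)/L.\qquad∎$$

Suppose a learner satisfying (6) is strongly adaptive with exponent $1-\beta$, where $0<\beta\le1$. Then, for large $T$,
$$k^2/b\ge T^{\beta^2/4}.\tag{8}$$
Indeed, otherwise $L=\lfloor T^{\beta/2}\rfloor$ is allowed in (6). This gives $b\le T^{-\beta^2/2}\operatorname{polylog}T$, contradicting $b>T^{-\beta^2/4}$. In particular, $k$ and $b$ cannot both be constant.

**Part (a).** For one query, take $u=x_1$, $v=1$, $p=bx_1^2$ and $q=p-4bx_1$, with $b$ small. Then $\Delta_p+\Delta_q=2b(x_1-1)^2+b$, so Lemma 9 applies.

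Now suppose some $g\in F$ is nonconvex, and let $k=2$. There are $x,y$ with $g(y)<J_xg(y)$. For small $s>0$, the function $s(g-J_xg)$ is a convex combination of $g$ and a small affine function, so it lies in $F$. Its Taylor polynomial at $x$ is zero, and $x$ does not minimize it. Comparing it with $f=0$ gives $\Psi_2(L)=\Omega(L)$. Assumption 2 holds, so the exact-feedback case of Theorem 1(b) rules out two queries.

**Polynomial, Gaussian and analytic losses.** We may assume $k\ge2$. Let $w=e^{-|x|^2/2}$ in the Gaussian case and $w=1$ otherwise, so that $1/2\le w\le1$. Take
$$v=w^{1/k},\qquad u=x_1v,\qquad p=bwx_1^2,\qquad q=p-2bwx_1^k.$$
Then $r=|x_1|$ and $\Delta_p\ge br^2/2$. Moreover,
$$\Delta_p+\Delta_q=2bw(x_1^2-x_1^k)-\min q\ge-q(1,0,\dots,0)\ge b/2.$$
Every realized loss has the form $w\sum_{j\le k}\theta_jx_1^j$ with $|\theta_j|\le2b$. It lies in $F$ for the following choices:

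- **Polynomials:** $k=m$ and $b=1/(2m+2)$.
- **Gaussian kernel:** $b=1/(2\sqrt{(k+1)!})$, because the functions $wx_1^j/\sqrt{j!}$ are orthonormal.
- **Analytic losses:** $b=5^{-k}/(2k+2)$.

Inequality (8) rules out $m$ queries in the first case. It forces $k=\Omega(\log T/\log\log T)$ in the second and $k=\Omega(\log T)$ in the third.

**Online PCA.** Take $k=2$, $b=1/8$, $u=x_1$, $v=x_2$, and
$$p=-\tfrac14x_1^2-\tfrac12x_2^2,\qquad q=-\tfrac34x_1^2-\tfrac12x_2^2.$$
By Gershgorin's theorem, all realized matrices have eigenvalues in $[0,1]$. From $x_1^2\le1-x_2^2$ we get $\Delta_p\ge(1-x_2^2)/4\ge r^2/8$ and $\Delta_q\ge x_2^2/4$. So Lemma 9 applies and two queries do not suffice.

**Part (e).** Choose a smooth $\varphi$ on $[-1,1]$ with $0\le\varphi(z)\le z^2$, with $\varphi=0$ on $[-\frac12,\frac12]$, and with $\varphi(1)=1$. Use $p=bx_1^2$ and $q=p-2b\varphi(x_1)$ without noise, where $b$ is a small constant. Then $\Delta_p+\Delta_q\ge b$.

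The observations differ only if some query has $|x_1|>1/2$. Hence $h_a\le4k\Delta_p(a)/b$, which implies (7). The rest of the proof of Lemma 9 gives (6), and (8) gives $k=T^{\Omega(1)}$. ∎

## E Proof of Theorem 4

Form a game whose actions are pairs $(a,a')$, with loss $\ell_p(a)$. Its signal is a fair coin together with the signal of $a$ or of $a'$, as the coin decides. A learner with a free query can play this game, and $h_{(a,a')}=(h_a+h_{a'})/2$.

Given $p$, let $a$ be optimal for $p$. Put $\kappa=1+\lfloor\log_2T\rfloor$ and draw $a'$ as follows. Choose a power of two $n\le T$ uniformly, and simulate the $n$-step procedure under $p$. With equal probability, take a uniformly chosen one of its queries or its output. Call the resulting distribution of pairs $\pi$.

Fix $q$ and $L$, and put $h=h_\pi(p,q)$. Then $h_a\le2h$. For each $n$, the mean squared Hellinger distance of a random query, and that of the output, are each at most $4\kappa h$.

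If $100\kappa h>1$, then $\Delta_q(a)\le100\kappa h$. Otherwise let $n$ be the largest power of two not exceeding $\min\{L,1/(100\kappa h)\}$. Lemma 5, applied to the $n$-step procedure, gives an event $E$ with $\mathbb P(E)\ge1/2$. The law $\nu$ of the output under $\mathbb P(\cdot\mid E)$ satisfies $\Delta_q(\nu)\le8\rho(n)/n$ and $h_\nu\le8\kappa h$.

Since $\ell_p(a)\le\ell_p(\nu)$, inequality (1) gives
$$\Delta_q(a)\le\frac{8\rho(L)}n+2\sqrt h+4\sqrt{\kappa h}\le C\kappa\,\big(\rho(L)+\sqrt L\big)\Big(h+\frac1L\Big),$$
where we used $1/n\le2(1/L+100\kappa h)$. Thus $C\kappa(\rho(L)+\sqrt L)$ is certifiable, and Theorem 3(a) completes the proof. ∎
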